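# Distributed Best Arm Identification in Linear Bandits with Dependent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small base stations that learn together which service to host are usually modeled as bandit agents with independent noise. Cells that share users violate this assumption, and discarding dependent agents can forfeit the entire speedup. We study fixed-confidence best arm identification in linear bandits with $M$ agents whose noises may be arbitrarily dependent along the edges of a graph $G$. An algorithm and a lower bound determine the per-agent sample complexity up to a universal constant for every graph, arm set and parameter, at high confidence and apart from a gap-independent additive term. On vertex-transitive graphs it is of order $R^2(\rho_\epsilon/M+\alpha_\epsilon/\vartheta(G))\log(1/\delta)$. Here $R$ is the noise level, $\rho_\epsilon$ is the optimal single-agent complexity, $\alpha_\epsilon$ is the complexity of the hardest single comparison, and $\vartheta$ is the Lovász number. Thus, even when no two agents are independent, only the hardest comparison fails to parallelize.

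## I. Introduction

Multi-access edge computing shortens user delay by running services on small base stations (SBSs). An SBS can host few services and demand is not known in advance, so the most useful service has to be learned by trial. Yahya, Sezgin and Maghsudi [1] cast this task as fixed-confidence best arm identification (BAI) in a linear bandit, with $M$ SBSs as agents and $K$ services as arms in $\mathbb R^d$. Their main theorem [1, Theorem 2] bounds the number of samples per agent by

$$O\left(\frac{R^2H_\epsilon}{M}\Big(\log\frac{KM}{\delta}+d\,\iota\Big)+\frac KM+1\right).\tag{1}$$

Here $\epsilon$ is the accuracy, $\delta$ the error probability, $H_\epsilon$ a gap-dependent complexity, and $\iota$ a logarithmic factor. Under heavier regularization, a term quadratic in $H_\epsilon$ replaces the term containing $d\iota$.

The factor $1/M$ in (1) rests on independent noise in disjoint cells. Real cells share users, and a surge in demand for one service can reach all of them at once. Guarantees for overlapping cells are left open in [1]. Existing analyses can be rescued by keeping only mutually independent agents, or by multiplying the noise variance by a chromatic number. When every two cells may be dependent, neither remedy gives any speedup.

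In this paper, we determine how much of this loss is necessary. We treat overlap as statistical dependence between the fluctuations seen by different SBSs, and leave the mean rewards as in [1].

### A. Paper Contributions

Let the graph $G$ join the agents that may be dependent. Our contributions are as follows.

- We define a complexity $\mathcal H_\epsilon(G)$ and give an algorithm, DepLinBAI, whose per-agent sample complexity has leading term $R^2\mathcal H_\epsilon(G)\log(K/\delta)$ (Theorem 2). The dependence may be unknown and may change in every round.
- We prove a matching lower bound for every graph and instance (Theorem 3). It holds even with Gaussian noise of known covariance and unlimited communication.
- We show that dependence has an additive cost (Theorem 4). With no independence at all, $\mathcal H_\epsilon(G)$ is within a factor of two of $\rho_\epsilon/M+\alpha_\epsilon$. With full independence, $\mathcal H_\epsilon(G)\le4H_\epsilon/M$, and the term $d\iota$ of (1) is not needed.
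- We bound the number of communication rounds independently of $\delta$, and treat heterogeneous agents and unknown graphs.

### B. Paper Organization

Section II reviews related work. Sections III and IV give the model and the problem. Section V presents the algorithm and its guarantees, Sections VI and VII extend them, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. BAI in Linear Bandits

The optimal-design complexity $\rho_0$ is due to Soare et al. [3], and $H_\epsilon$ to Xu et al. [2]. Fiez et al. [4] attain $\rho_0\log(K/\delta)$ up to logarithmic factors in the smallest gap $\Delta_{\min}$. Katz-Samuels et al. [5] replace $\rho_0\log K$ by a squared Gaussian width, and Jedra and Proutiere [6] obtain the exact constant as $\delta\to0$. We do not pursue these two refinements.

With several agents, Tao et al. [9] study the tradeoff between speedup and communication for unstructured arms. Du et al. [7] divide the bound of [4] by $M$ using $O(\log(1/\Delta_{\min}))$ communication rounds. Wang et al. [8] obtain $\tilde O(dH_\epsilon)$ total samples asynchronously. None of these works allows correlated noise across agents.

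### B. Learning from Dependent Observations

Janson [10] proves concentration under a dependency graph, with the sample size divided by the fractional chromatic number. Wang et al. [11] refine this effective sample size for networked data. In our problem no single effective number of agents gives the answer, because the two terms of the complexity have different speedups.

Randomization as a protection against model violations is classical in experimental design [12]. Kim [13] uses it in single-agent BAI to remove a shift common to all arms. Our noise may vary with both the agent and the arm.

### C. Algorithmic Choice

Least-squares weights pool many arms, so a common shock can add up across them. The $\ell_1$-minimal weights underlying [1], [2] resist such shocks but can waste samples. The key step of Theorem 4 combines the advantages of both.

We borrow several tools: inverse-propensity estimation with a baseline [14], sampling at random from a design [15], proportional fairness [16], exponential weights [17], separate search and verification [18], and determinant-based spanners [20]. Our lower bound fixes one likely answer before changing measure, an idea found in [19].

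## III. System Model

**Notations:** We write $[K]=\{1,\dots,K\}$ and $\|x\|_A^2=x^\top Ax$. A vector $w\in\mathbb R^{MK}$ is indexed by agent–arm pairs $(m,k)$, and $w_m\in\mathbb R^K$ is the part belonging to agent $m$. A variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{u\xi}\le e^{u^2\sigma^2/2}$ for all real $u$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

There are $K\ge2$ arms with distinct contexts $x_k$ spanning $\mathbb R^d$. Their means are $\mu_k=x_k^\top\theta^*$, and no bound on $\theta^*$ is assumed. In round $t$, each agent $m$ pulls an arm $a_{t,m}$ and observes

$$r_{t,m}=\mu_{a_{t,m}}+\eta_{t,m,a_{t,m}}.$$

The entry $\eta_{t,m,k}$ of $\eta_t\in\mathbb R^{MK}$ is the fluctuation that SBS $m$ would see if it hosted service $k$. In a communication round, every agent exchanges one message with a coordinator.

The *overlap graph* $G$ has vertex set $[M]$, complement $\bar G$ and chromatic number $\chi$. Let $\mathcal F_t$ be generated by all pulls and noise vectors up to round $t$. Conditionally on $\mathcal F_{t-1}$, we assume:

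- **(A1)** $\eta_t$ is independent of the arms pulled in round $t$.
- **(A2)** Each entry of $\eta_t$ is $R$-sub-Gaussian, where $R>0$.
- **(A3)** For any set of pairwise non-adjacent agents, the vectors $\eta_{t,m}$ are mutually independent.

The edgeless graph gives the independent cells of [1]. For the complete graph, (A3) is void.

Let $\mathcal C_G$ be the compact convex set of positive semidefinite $MK\times MK$ matrices with diagonal entries at most one, whose $(m,m')$ block vanishes whenever $m\ne m'$ are non-adjacent. The conditional covariance of $\eta_t$ is $R^2C_t$ for some $C_t\in\mathcal C_G$.

## IV. Problem Formulation

Let $a^*$ be a best arm, $\Delta_k=\mu_{a^*}-\mu_k$, and $g_k=\Delta_k+\epsilon$. Given $\epsilon\ge0$ and $\delta\in(0,1)$, we require

$$\mathbb P[\text{the algorithm returns an arm }\hat a\text{ with }\Delta_{\hat a}>\epsilon]\le\delta.\tag{2}$$

The per-agent sample complexity $\tau_m$ is the number of rounds before stopping. It counts every pull, whether or not it has been communicated. In statements about complexity with $\epsilon=0$, we assume that $a^*$ is unique.

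A *design* $p$ gives each agent a strictly positive distribution $p_m$ on $[K]$. Let $X$ be the $MK\times d$ matrix with $x_k^\top$ in row $(m,k)$. Define

$$v_p(w)=\sum_{m,k}\frac{w_{m,k}^2}{p_{m,k}},\qquad V_{p,C}(y)=\min_{w:\,X^\top w=y}\big(v_p(w)+w^\top Cw\big).$$

The first term is the price of drawing arms at random, and the second is the price of the noise covariance. As a quotient of a Euclidean norm, $\sqrt{V_{p,C}}$ is a norm. The problem complexity is

$$\mathcal H_\epsilon(C)=\inf_p\max_{k\ne a^*}\frac{V_{p,C}(x_{a^*}-x_k)}{g_k^2},\qquad \mathcal H_\epsilon(G)=\max_{C\in\mathcal C_G}\mathcal H_\epsilon(C).$$

The last maximum is attained by upper semicontinuity. We abbreviate $\mathcal H=\mathcal H_\epsilon(G)$.

## V. The DepLinBAI Algorithm

Set $\gamma=1/300$, $\kappa=6000$ and $L=\lceil\gamma^{-2}\log K\rceil$. Let $J$ be the least integer $J\ge2$ with $J\ge\kappa\chi\log(2J)$, so that $J=O(\chi\log2\chi)$. The constants are chosen for short proofs and are not tuned for practice.

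### A. Construction of Confidence Sets

*Baselines.* Choose a multiset of $(\chi+1)d$ arms such that $A_0=\sum xx^\top$ is nonsingular and no single replacement increases $\det A_0$. The agents pull this multiset in $\lceil(\chi+1)d/M\rceil$ rounds, and the coordinator estimates every $\mu_k$ by least squares. Repeat this $\lceil8\log(4K/\delta)\rceil$ times and let $\tilde\mu_k$ be the median estimate. Let $\mathcal E_0$ be the event that $|\tilde\mu_k-\mu_k|\le2R$ for all $k$.

All later sampling is done by a procedure **Compare**$(q,q',n,b)$, where $q,q'$ are distributions on arms and $n,b$ are positive integers. It has three steps.

*Design.* For $e=(i,j)$ with $i<j$, put $y_e=x_i-x_j$ and $\pi_e=q(i)q'(j)+q(j)q'(i)$. Discard pairs with $\pi_e=0$. Over designs with $p_{m,k}\ge1/(2K)$, vectors $u_e\in\mathbb R^{MK}$ and scalars $\phi_e\ge0$, the coordinator solves

$$\max\sum_e\pi_e\log\phi_e\quad\text{s.t.}\quad X^\top u_e=\phi_ey_e\ \ \forall e,\qquad\max_{C\in\mathcal C_G}\sum_e\pi_e\big(v_p(u_e)+u_e^\top Cu_e\big)\le1.\tag{3}$$

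The feasible set is compact and convex, and a maximizer exists with all $\phi_e>0$. The last constraint can be checked by a semidefinite program. No gap appears in (3).

*Sampling.* The agents run $b$ *blocks*, each consisting of $J$ *slots* of $n$ rounds. In every round, they draw $a_{t,m}\sim p_m$ independently. Define

$$Z_{t,e}=\sum_{m,k}u_{e,m,k}\,\tilde\mu_k+\sum_m\frac{u_{e,m,a_{t,m}}}{p_{m,a_{t,m}}}\,(r_{t,m}-\tilde\mu_{a_{t,m}}).$$

After the last block, each agent reports the sum of its residuals $r_{t,m}-\tilde\mu_{a_{t,m}}$ for every slot and arm.

*Intervals.* For a block and a pair $e=(i,j)$, let $Y_1,\dots,Y_J$ be the slot averages of $Z_{t,e}$, and let $\bar Y$ be their mean. Put $\sigma=R/\sqrt n$. If

$$v_p(u_e)\le\kappa\quad\text{and}\quad\sum_{s=1}^J(Y_s-\bar Y)^2\le\kappa J\sigma^2,\tag{4}$$

set $I_{ij}=\phi_e^{-1}[\bar Y-\kappa\sigma/\sqrt J,\ \bar Y+\kappa\sigma/\sqrt J]$. Otherwise set $I_{ij}=\mathbb R$. Finally, put $I_{ji}=-I_{ij}$, $I_{ii}=\{0\}$ and $\underline\Delta_{ij}=\inf I_{ij}$.

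A pair $(i,j)$ is *wrong* if $\mu_i-\mu_j\notin I_{ij}$. It is *wide* if the length $|I_{ij}|$ exceeds $(g_i+g_j)/20$. Let $\omega$ be the mass of wide pairs under $q\otimes q'$. Dependence can spoil a few comparisons, but (3) limits their mass and (4) detects them.

**Proposition 1.** *On $\mathcal E_0$, conditionally on the history before a block:*

*(i) each retained pair is wrong with probability at most $\gamma$;*

*(ii) if $nJ\ge\kappa^5R^2\mathcal H$, then $\mathbb E\,\omega\le\gamma$.*

*Proof.* See Appendix B. ∎

### B. The Arm Selection Strategy

Since only most comparisons are informative, the algorithm reweights arms and never eliminates them. In a block of Compare$(q,q,n,b)$, arm $i$ receives the score

$$S(i)=q\{j:\underline\Delta_{ij}>0\}-q\{j:\underline\Delta_{ji}>0\}-\tfrac12c(i),\tag{5}$$

where $c(i)=(q\otimes q)\{(j,k):|I_{jk}|\ge\max(|I_{ij}|,|I_{ik}|)\}$. The first two terms count wins and losses. The third charges an arm for having precise comparisons, because the best arm would win those.

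> **Algorithm 1: DepLinBAI**
>
> **Input:** $\epsilon,\delta,R,G$. Compute the baselines.
>
> For epoch $h=1,2,\dots$, set $n=2^{h-1}$, $b=\lceil\log(4Kh/\delta)/(\gamma^2L)\rceil$ and $N=Lb$.
>
> 1. **Search.** Let $q_1$ be uniform. For $l=1,\dots,L$, call Compare$(q_l,q_l,n,b)$, let $S_l$ be the average of (5) over its blocks, and set $q_{l+1}(i)\propto q_l(i)e^{\gamma S_l(i)}$. Put $\bar q=\frac1L\sum_{l=1}^Lq_l$.
> 2. **Selection.** Call Compare$(\bar q,\bar q,n,N)$. Let $f(i)$ be the average of $\bar q\{j:\underline\Delta_{ij}<-\epsilon/4\}$ over its blocks. Choose $\hat a$ minimizing $f$.
> 3. **Verification.** Let $q'_1$ be uniform and let $\mathbf 1_{\hat a}$ be the point mass at $\hat a$. For $l=1,\dots,L$, call Compare$(\mathbf 1_{\hat a},q'_l,n,b)$. Arm $j$ *objects* in a block if $\underline\Delta_{\hat aj}<-\epsilon$. Let $O_l(j)$ be the fraction of these $b$ blocks in which it objects, and set $q'_{l+1}(j)\propto q'_l(j)e^{\gamma O_l(j)}$.
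> 4. **Stopping.** Return $\hat a$ if no arm objected in more than half of the $N$ verification blocks.

**Theorem 1.** *Under (A1)–(A3), DepLinBAI satisfies (2) for every $\theta^*\in\mathbb R^d$.*

*Proof.* See Appendix C. ∎

### C. DepLinBAI Sample Complexity

**Theorem 2.** *Under (A1)–(A3), with probability at least $1-\delta$, DepLinBAI returns an arm with $\Delta_{\hat a}\le\epsilon$ and*

$$\tau_m=O\left(\Big(R^2\mathcal H+\frac{\chi d}{M}+\chi\log2\chi\Big)\,\ell_\delta\right),\qquad\ell_\delta=\log\frac K\delta+\log\log(3+R^2\mathcal H).$$

*Proof.* See Appendix D. ∎

For the converse, let $K_\epsilon$ be the number of arms with $\Delta_k\le\epsilon$.

**Theorem 3.** *Let $C\in\mathcal C_G$ and let the $\eta_t$ be i.i.d. centered Gaussian vectors with covariance $R^2(I+C)/2$. This noise satisfies (A1)–(A3). Consider any algorithm satisfying (2) for all parameters in $\mathbb R^d$, even one that knows $C$ and shares all rewards immediately. If $\mathbb P_{\theta^*}[\tau_m\le T]\ge1/2$ for an integer $T\ge1$, then*

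$$T\ge\frac{R^2\mathcal H_\epsilon(C)}{16}\log\frac1{16K_\epsilon^2\delta}.$$

*Proof.* See Appendix E. ∎

Take $C$ attaining $\mathcal H$. Suppose that $R^2\mathcal H\ge\chi d/M+\chi\log2\chi$ and $\delta\le\min\{(4K)^{-4},1/\log(3+R^2\mathcal H)\}$. Then the optimal per-agent sample complexity, against the worst noise compatible with $G$, is $\Theta(R^2\mathcal H\log(1/\delta))$.

### D. Speedup

We now relate $\mathcal H$ to single-agent quantities. Let $z^{ij}\in\mathbb R^K$ minimize $\|z\|_1$ subject to $\sum_kz_kx_k=x_i-x_j$. For a positive distribution $\lambda$ on $[K]$, put $A(\lambda)=\sum_k\lambda_kx_kx_k^\top$. Define

$$\rho_\epsilon=\inf_\lambda\max_{j\ne a^*}\frac{\|x_{a^*}-x_j\|^2_{A(\lambda)^{-1}}}{g_j^2},\qquad\alpha_\epsilon=\max_{j\ne a^*}\frac{\|z^{a^*j}\|_1^2}{g_j^2}.$$

Thus $\rho_\epsilon$ is the cost of all comparisons with $a^*$ together, and $\alpha_\epsilon$ is the cost of the hardest one alone. The complexity in (1) is

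$$H_\epsilon=\sum_k\max_{i\ne j}\frac{|z^{ij}_k|\,\|z^{ij}\|_1}{\max(\epsilon,g_i/3,g_j/3)^2},$$

where we read the quantity $\alpha(i,j)$ of [1] as a squared $\ell_1$ norm, as in [2].

**Theorem 4.** *We have $\alpha_\epsilon\le\rho_\epsilon\le H_\epsilon$, and for every graph*

$$\max\Big(\frac{\rho_\epsilon}M,\frac{\alpha_\epsilon}{\vartheta(G)}\Big)\le\mathcal H\le\frac{2\big(\rho_\epsilon+\vartheta(\bar G)\,\alpha_\epsilon\big)}M.$$

*If $G$ is vertex-transitive, then $\mathcal H$ is within a factor of two of $\rho_\epsilon/M+\alpha_\epsilon/\vartheta(G)$.*

*Proof.* See Appendix F. ∎

Three cases show the gain.

- **Arbitrary dependence.** For the complete graph, $\mathcal H=\Theta(\rho_\epsilon/M+\alpha_\epsilon)$. The leading term has speedup $\Theta(\min(M,\rho_\epsilon/\alpha_\epsilon))$. With $g=\min_{k\ne a^*}g_k$, we have $\alpha_\epsilon\le4/g^2$, and $\rho_\epsilon\le4d/g^2$ by the Kiefer–Wolfowitz theorem [23]. Hence $\mathcal H\le16d/(Mg^2)$ for every arm set whenever $M\le d$.
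- **Partial overlap.** Since $\vartheta(\bar G)\le\chi$, the cost $\chi\rho_\epsilon/M$ of inflating the variance improves to $2(\rho_\epsilon+\chi\alpha_\epsilon)/M$.
- **Independent cells.** Theorem 2 gives $\tau_m=O((R^2\rho_\epsilon/M+d/M+1)\ell_\delta)$. Whenever $R^2H_\epsilon\ge M+d$, this implies (1) with an iterated logarithm in place of $d\iota$.

### E. Communication Rounds

**Theorem 5.** *On the event of Theorem 2, DepLinBAI uses $O(\log K\cdot\log(2+R^2\mathcal H))$ communication rounds.*

*Proof.* The baselines take one communication round, and each epoch takes $2L+1$. Appendix D shows that there are $O(\log(2+R^2\mathcal H))$ epochs. ∎

For independent agents, the algorithm of [7] can use fewer communication rounds.

## VI. Extensions to Heterogeneous Agents

Suppose that agent $m$ has its own contexts $x_{k,m}$, which jointly span $\mathbb R^d$, and that the task is to find the best of $K'\ge2$ distinct candidate vectors. A candidate could be the sum of the contexts in a network-wide placement.

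Put $x_{k,m}^\top$ in row $(m,k)$ of $X$, and let gaps, pairs and the distributions $q$ refer to candidates. Each agent computes its own baselines within the span of its contexts, using $\chi=1$ and $\lceil8\log(4MK/\delta)\rceil$ repetitions.

No other step of Appendices A–E requires the rows of $X$ to be the vectors under comparison. Theorems 1–3 and 5 therefore hold with $K'$ in place of $K$ in $L$, $b$ and the logarithms, and with an extra $O(d\log(MK/\delta))$ samples per agent.

## VII. Robustness to an Unknown Overlap Graph

For stationary noise, the algorithm can adapt to the actual covariance at a cost that does not depend on the gaps.

**Proposition 2.** *Let the $\eta_t$ be i.i.d. with unknown covariance $R^2C^*$, and assume only (A1) and (A2). After $O(K^2M^2\log(KM/\delta))$ additional rounds, Theorems 1 and 2 hold with $\chi=M$ and with $\mathcal H_\epsilon(C^*)$ in place of $\mathcal H$.*

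*Proof.* Each agent draws a uniform arm $a_m$ and pulls it twice. Let $\zeta_m$ be the difference of its two rewards divided by $\sqrt2R$. It is 1-sub-Gaussian, so its fourth moment is at most 16. For $m\ne m'$, the variable $K^2\mathbf 1\{a_m=k,a_{m'}=k'\}\zeta_m\zeta_{m'}$ is unbiased for the corresponding entry of $C^*$ and has second moment at most $16K^2$.

A mean of $64K^2M^2$ copies is within $1/M$ of that entry with probability at least $3/4$. By Lemma 1, medians of $O(\log(KM/\delta))$ such means have this accuracy for all cross-agent entries, except with probability $\delta/4$.

Let $\hat{\mathcal C}$ consist of the positive semidefinite matrices with diagonal at most one whose cross-agent entries are within $1/M$ of the estimates. On the above event, $C^*\in\hat{\mathcal C}$, and every $C\in\hat{\mathcal C}$ satisfies

$$w^\top(C-C^*)w\le\sum_m\|w_m\|_1^2+\frac2M\|w\|_1^2\le3v_p(w).$$

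Hence $\mathcal H_\epsilon(C)\le4\mathcal H_\epsilon(C^*)$. Run DepLinBAI with $\chi=M$ and with $\hat{\mathcal C}$ in (3), returning any arm if $\hat{\mathcal C}$ is empty. Its analysis needs only that the set in (3) is a compact convex set of positive semidefinite matrices containing every $C_t$. That analysis spends failure probability $3\delta/4$. ∎

For Gaussian noise with $C^*\succeq I/2$, this leading term is optimal. Apply Theorem 3 to the complete graph with $C=2C^*-I$, and note that $\mathcal H_\epsilon(C^*)\le\frac32\mathcal H_\epsilon(C)$ because $\|w\|_2^2\le v_p(w)$.

## VIII. Conclusion and Future Work

We removed the independence assumption from distributed BAI in linear bandits and characterized the leading term of the sample complexity for every overlap graph. Dependence affects it only through the hardest single comparison. We do not claim that the gap-independent terms, the factor $\log K$ at moderate confidence, or the number of communication rounds are optimal. Overlap in which one SBS's placement changes another's mean reward lies outside our model and remains open.

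## Appendix A: Auxiliary Lemmas

The first four lemmas are known.

**Lemma 1 (Azuma–Hoeffding [17, Lemma A.7]).** *If $N$ adapted variables lie in $[0,1]$ and have conditional means at most $a$, then their average is at least $a+u$ with probability at most $e^{-2Nu^2}$, for every $u>0$.*

**Lemma 2 (Exponential weights [17, Theorem 2.2]).** *Let the gains $S_l(i)$ lie in an interval of length $c$. Let $q_1$ be uniform and $q_{l+1}(i)\propto q_l(i)e^{\gamma S_l(i)}$. Then, for every $i$,*

$$\frac1L\sum_{l=1}^L\big(S_l(i)-\langle q_l,S_l\rangle\big)\le\frac{\log K}{\gamma L}+\frac{\gamma c^2}8.$$

With our $L$ and $c\le5/2$, the right side is at most $2\gamma$.

**Lemma 3 (Sion [22]).** *Let $F$ be continuous on a product of two convex sets, the second compact. If $F$ is convex in its first argument and concave in its second, then $\inf\max F=\max\inf F$.*

**Lemma 4 (Lovász [21]).**

*(a) There are unit vectors $o,o_1,\dots,o_M$ with $(o^\top o_m)^2\ge1/\vartheta(G)$ for all $m$, and $o_m\perp o_{m'}$ for non-adjacent $m\ne m'$.*

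*(b) If $B\succeq0$ and $B_{mm'}=0$ for non-adjacent $m\ne m'$, then $\sum_{m,m'}B_{mm'}\le\vartheta(\bar G)\operatorname{tr}B$.*

*(c) $\vartheta(\bar G)\le\chi$, and $\vartheta(G)\vartheta(\bar G)=M$ if $G$ is vertex-transitive.*

**Lemma 5.** *For $\mathcal F_{t-1}$-measurable $w$, the variable $w^\top\eta_t$ is conditionally sub-Gaussian with squared parameter $\chi R^2\sum_m\|w_m\|_1^2$. This is at most $\chi R^2v_p(w)$ for every design $p$.*

*Proof.* Sub-Gaussian parameters add under arbitrary dependence, by Hölder's inequality, and their squares add under independence. Thus $w_m^\top\eta_{t,m}$ has parameter $R\|w_m\|_1$. By (A3), the sum over a color class $Q$ has parameter $R(\sum_{m\in Q}\|w_m\|_1^2)^{1/2}$. Add over the $\chi$ classes and apply Cauchy–Schwarz. Cauchy–Schwarz also gives $\|w_m\|_1^2\le\sum_kw_{m,k}^2/p_{m,k}$. ∎

**Lemma 6.** $\mathbb P[\mathcal E_0]\ge1-\delta/4$.

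*Proof.* The numbers $\|x\|^2_{A_0^{-1}}$ sum to $d$ over the multiset, so some member $x$ has $\|x\|^2_{A_0^{-1}}\le1/(\chi+1)$. Replacing it by $x_k$ multiplies the determinant by

$$(1-\|x\|^2_{A_0^{-1}})(1+\|x_k\|^2_{A_0^{-1}})+(x^\top A_0^{-1}x_k)^2\le1.$$

Hence $\|x_k\|^2_{A_0^{-1}}\le1/\chi$. This is the sum of the squared coefficients of the least-squares estimate of $\mu_k$. By Lemma 5, each repetition therefore has conditional mean squared error at most $R^2$, and errs by more than $2R$ with probability at most $1/4$. Lemma 1 with $u=1/4$ and a union bound over $k$ finish the proof. ∎

**Lemma 7.** *Write $g_e=g_i+g_j$ for $e=(i,j)$. The solution of (3) satisfies $\sum_e\pi_e/(\phi_eg_e)\le\sqrt{2\mathcal H}$.*

*Proof.* For designs $p$ and vectors $w_e$ with $X^\top w_e=y_e$, let

$$F(p,w;C)=\sum_e\pi_e\big(v_p(w_e)+w_e^\top Cw_e\big)/g_e^2.$$

This function is jointly convex in $(p,w)$ and affine in $C$. Since $\sum_e\pi_e\le1$, the triangle inequality for $\sqrt{V_{p,C}}$ through $x_{a^*}$ gives $\inf_{p,w}F\le\mathcal H$ for every $C$.

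Fix $\mathcal H'>\mathcal H$. By Lemma 3, a single $(p,w)$ has $F\le\mathcal H'$ for all $C\in\mathcal C_G$. Averaging $p$ with the uniform design at most doubles $F$. With that averaged design, $\phi'_e=1/(g_e\sqrt{2\mathcal H'})$ and $u'_e=\phi'_ew_e$ are feasible in (3).

First-order optimality in the direction of this point gives $\sum_e\pi_e\phi'_e/\phi_e\le\sum_e\pi_e\le1$. Let $\mathcal H'\downarrow\mathcal H$. ∎

## Appendix B: Proof of Proposition 1

Fix $e=(i,j)$ and write $u=u_e$. By (A1),

$$\mathbb E[Z_{t,e}\mid\mathcal F_{t-1},\eta_t]=\phi_e(\mu_i-\mu_j)+\xi_t,\qquad\xi_t=u^\top\eta_t.$$

Let $U_t$ be $Z_{t,e}$ minus this conditional mean. Given $\mathcal F_{t-1}$ and $\eta_t$, it is a sum of $M$ independent centered terms, whatever the dependence in the noise. Therefore

$$\mathbb E[U_t^2\mid\mathcal F_{t-1}]\le\sum_{m,k}\frac{u_{m,k}^2}{p_{m,k}}\big((\mu_k-\tilde\mu_k)^2+R^2\big)\le5R^2v_p(u).$$

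The sequences $U_t$ and $\xi_t$ are martingale differences and are conditionally uncorrelated. The slot errors $D_s=Y_s-\phi_e(\mu_i-\mu_j)=\bar U_s+\bar\xi_s$, where bars denote slot averages, are also martingale differences. Lemma 5 and the constraint in (3), applied to each $C_t$, give respectively

$$\mathbb ED_s^2\le6\chi v_p(u)\sigma^2,\qquad\sum_e\pi_e\,\mathbb ED_{s,e}^2\le5\sigma^2.\tag{6}$$

**Part (i).** We may assume $v_p(u)\le\kappa$. The pair is wrong only if (4) holds and $|\sum_sD_s|>\kappa\sigma\sqrt J$.

Let $\bar D$ be the mean of the $D_s$. By (6), $\mathbb E[J\bar D^2]\le6\chi\kappa\sigma^2$, so

$$\mathbb P[J\bar D^2>\kappa J\sigma^2]\le6\chi/J\le6/\kappa.$$

Outside this event, (4) implies $\sum_sD_s^2=\sum_s(Y_s-\bar Y)^2+J\bar D^2\le2\kappa J\sigma^2$.

By Lemma 5, $\bar\xi_s$ is sub-Gaussian with squared parameter $\nu=\chi\kappa\sigma^2$, so $\mathbb Ee^{\bar\xi_s^2/(4\nu)}\le\sqrt2$. Jensen's inequality gives $\mathbb E\max_s\bar\xi_s^2\le4\nu\log(2J)\le4J\sigma^2$. Consequently,

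$$\mathbb E\max_sD_s^2\le2\sum_s\mathbb E\bar U_s^2+8J\sigma^2\le11\kappa J\sigma^2.$$

Let $s_0$ be the first index at which the running sum of the $D_s^2$ exceeds $2\kappa J\sigma^2$, or $J$ if there is none. By optional stopping,

$$\mathbb E\Big(\sum_{s\le s_0}D_s\Big)^2=\mathbb E\sum_{s\le s_0}D_s^2\le2\kappa J\sigma^2+\mathbb E\max_sD_s^2\le13\kappa J\sigma^2.$$

If the pair is wrong and $J\bar D^2\le\kappa J\sigma^2$, then $s_0=J$ and the stopped sum exceeds $\kappa\sigma\sqrt J$ in absolute value. This has probability at most $13/\kappa$. The total is at most $19/\kappa\le\gamma$.

**Part (ii).** By (3), the pairs failing the first test in (4) have mass at most $1/\kappa$. Since $\sum_s(Y_s-\bar Y)^2\le\sum_sD_s^2$, (6) and Markov's inequality bound the expected mass failing the second test by $5/\kappa$.

A pair passing both tests is wide only if $40\kappa\sigma/(\sqrt J\phi_eg_e)>1$. By Lemma 7, such pairs have mass at most

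$$40\kappa R\sqrt{2\mathcal H/(nJ)}\le40\sqrt2\,\kappa^{-3/2}\le1/\kappa.$$

Hence $\mathbb E\,\omega\le7/\kappa\le\gamma$. ∎

## Appendix C: Proof of Theorem 1

Work on $\mathcal E_0$, and suppose that epoch $h$ selects an arm with $\Delta_{\hat a}>\epsilon$. Then $a^*$ objects in every verification block in which $(\hat a,a^*)$ is not wrong. Stopping thus requires this pair to be wrong in at least half of the $N$ blocks.

By Proposition 1(i) and Lemma 1, this has conditional probability at most $e^{-2N\gamma^2}\le(\delta/(4Kh))^2$. The sum over $h$ is at most $\delta/4$. With Lemma 6, the error probability is at most $\delta/2$. ∎

## Appendix D: Proof of Theorem 2

Let $h^*$ be the first epoch with $nJ\ge\kappa^5R^2\mathcal H$. Work on $\mathcal E_0$ and suppose that this epoch is reached. We show that the algorithm stops in it, except with probability $\delta/4$.

In a block of Compare$(q,q',\cdot,\cdot)$, let $\psi_i=q'\{j:(i,j)\text{ is wrong}\}$. Each stage has $N$ blocks. Consider the following $K+5$ block averages:

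- those of $\omega$ and $\psi_{a^*}$ in the search;
- those of $\omega$ and every $\psi_i$ in the selection;
- those of $\omega$ and $\psi_{\hat a}$ in the verification.

By Proposition 1 and Lemma 1, all are at most $2\gamma$, except with probability $(K+5)e^{-2N\gamma^2}\le\delta/4$. Assume that they are. Let $\mathcal N=\{k:\Delta_k\le\epsilon/8\}$.

**Search.** Fix a block with distribution $q$. The first two terms of (5) have the same $q$-average. For three independent draws from $q$, at least one of the three intervals is a longest one, so symmetry gives $\langle q,c\rangle\ge1/3$. Thus $\langle q,S\rangle\le-1/6$.

Let $\mathcal T=\{j:|I_{a^*j}|\le g_j/10\}$. If $(j,k)$ is counted in $c(a^*)$ and is not wide, then

$$\max(|I_{a^*j}|,|I_{a^*k}|)\le|I_{jk}|\le\max(g_j,g_k)/10,$$

so $j$ or $k$ lies in $\mathcal T$. Hence $c(a^*)\le\omega+2q(\mathcal T)$.

For $j\in\mathcal T\setminus\mathcal N$ we have $g_j<9\Delta_j$. Therefore $\underline\Delta_{a^*j}\ge\Delta_j-g_j/10>0$ unless the pair is wrong. Also, $\underline\Delta_{ja^*}>0$ only if the pair is wrong. It follows that

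$$S(a^*)\ge\big(q(\mathcal T)-q(\mathcal N)-\psi_{a^*}\big)-\psi_{a^*}-\big(\omega/2+q(\mathcal T)\big)=-q(\mathcal N)-2\psi_{a^*}-\omega/2.$$

Scores lie in $[-3/2,1]$. Averaging over blocks and applying Lemma 2 gives $-\bar q(\mathcal N)-5\gamma\le-1/6+2\gamma$. Thus $\bar q(\mathcal N)\ge1/7$.

**Selection.** A pair that is neither wrong nor wide satisfies

$$\underline\Delta_{ij}\ge\Delta_j-\Delta_i-\frac{\Delta_i+\Delta_j+2\epsilon}{20}\ge-\frac{21\Delta_i+2\epsilon}{20}.\tag{7}$$

For $i\in\mathcal N$, this is at least $-\epsilon/4$. Hence $\sum_{i\in\mathcal N}\bar q(i)f(i)\le4\gamma$, and $\min_if(i)\le28\gamma$.

If $\Delta_i>\epsilon/2$, then $\mu_i-\mu_j<-\epsilon/4$ for every $j\in\mathcal N$. Such an arm has $f(i)\ge1/7-2\gamma>28\gamma$. Therefore $\Delta_{\hat a}\le\epsilon/2$.

**Verification.** By (7), arm $j$ objects only if $(\hat a,j)$ is wrong or wide. Thus $\frac1L\sum_l\langle q'_l,O_l\rangle\le4\gamma$. By Lemma 2, every arm objects in at most a fraction $6\gamma<1/2$ of the blocks, and the algorithm stops.

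**Counting the samples.** We have $h^*=O(\log(2+R^2\mathcal H))$ and $2^{h^*}J\le2J+4\kappa^5R^2\mathcal H$. Epoch $h\le h^*$ takes $3NJ2^{h-1}$ rounds, with $N=O(\ell_\delta)$. These epochs take $O((J+R^2\mathcal H)\ell_\delta)$ rounds in total. The baselines add $O((\chi d/M+1)\log(K/\delta))$.

Together with the two events of Appendix C, the failure probability is at most $3\delta/4$. ∎

## Appendix E: Proof of Theorem 3

The noise has variances at most $R^2$, and uncorrelated jointly Gaussian blocks are mutually independent. So (A1)–(A3) hold.

Put $\beta=\log(1/(16K_\epsilon^2\delta))$ and assume $\beta>0$, as otherwise there is nothing to prove. Then $\delta<1/4$, so some arm $i$ with $\Delta_i\le\epsilon$ satisfies

$$\mathbb P[E]\ge\frac1{4K_\epsilon},\qquad E=\{\tau_m\le T,\ \hat a=i\}.$$

Let the agents pull arm 1 after stopping. Let $p^0_{m,k}$ be the expected fraction of the first $T$ rounds in which agent $m$ pulls $k$, conditionally on $E$. Let $p$ be the average of $p^0$ and the uniform design.

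**The alternative.** Fix $j\ne i$ and let $w$ attain $V=V_{p,C}(x_i-x_j)$. Put $f_{m,k}=w_{m,k}/p_{m,k}$. The Lagrange condition gives $z\in\mathbb R^d$ with $Xz=f+Cw$, and then $(x_i-x_j)^\top z=w^\top Xz=V$.

For $c>g_j/V$, set $\theta'=\theta^*-cz$. Then $(x_i-x_j)^\top\theta'<-\epsilon$, so $\mathbb P_{\theta'}[E]\le\delta$.

**Information per round.** For a joint action $a$, let $X_a$, $f_a$ and $C_a$ be the restrictions to the indices $(m,a_m)$. For $u\in\mathbb R^M$, extended by zeros to $\mathbb R^{MK}$, Cauchy–Schwarz gives

$$(u^\top X_az)^2=(u^\top f_a+u^\top Cw)^2\le\big(\|u\|_2^2+u^\top C_au\big)\big(\|f_a\|_2^2+w^\top Cw\big).$$

The Kullback–Leibler divergence of one round is therefore

$$\frac{c^2}{R^2}\|X_az\|^2_{(I+C_a)^{-1}}\le\frac{c^2}{R^2}\big(\|f_a\|_2^2+w^\top Cw\big).$$

Let $Q$ be the sum of these divergences over $T$ rounds. Since $p^0\le2p$, we get $\mathbb E[Q\mid E]\le2c^2TV/R^2$.

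**Change of measure.** The likelihood ratio of $\theta'$ to $\theta^*$ over $T$ rounds is $e^{\Xi-Q}$. Under $\theta^*$, the increments of $\Xi$ are conditionally centered Gaussian, with variances twice the increments of $Q$. In particular, $\mathbb Ee^{-\Xi-Q}=1$. Jensen's inequality gives

$$\delta\ge\mathbb P[E]\,e^{\mathbb E[\Xi-Q\mid E]},\qquad1\ge\mathbb P[E]\,e^{\mathbb E[-\Xi-Q\mid E]}.$$

Multiplying these yields $\beta\le2\,\mathbb E[Q\mid E]$. Letting $c\downarrow g_j/V$, we obtain

$$V_{p,C}(x_i-x_j)\le\frac{4Tg_j^2}{R^2\beta}\quad\text{for all }j.$$

Since $g_{a^*}\le g_k$, the triangle inequality through $x_i$ gives $V_{p,C}(x_{a^*}-x_k)\le16Tg_k^2/(R^2\beta)$ for every $k$. Thus $\mathcal H_\epsilon(C)\le16T/(R^2\beta)$. ∎

## Appendix F: Proof of Theorem 4

Let $X_0$ be the $K\times d$ matrix with rows $x_k^\top$. We use the least-squares identity

$$\|y\|^2_{A(\lambda)^{-1}}=\min_{X_0^\top z=y}\sum_kz_k^2/\lambda_k.$$

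**Comparison with $H_\epsilon$.** Since $\|z\|_1^2\le\sum_kz_k^2/\lambda_k$, we have $\alpha_\epsilon\le\rho_\epsilon$.

Now take $\lambda_k$ proportional to the $k$-th summand of $H_\epsilon$. For $z=z^{a^*j}$, we have $H_\epsilon\lambda_k\ge|z_k|\|z\|_1/g_j^2$. Hence $\sum_{k:z_k\ne0}z_k^2/\lambda_k\le H_\epsilon g_j^2$. Mixing $\lambda$ with a vanishing uniform component gives $\rho_\epsilon\le H_\epsilon$.

**Lower bound.** For $C=0$ and $\lambda=\frac1M\sum_mp_m$, we have $V_{p,0}(y)=\|y\|^2_{A(\lambda)^{-1}}/M$. Thus $\mathcal H\ge\rho_\epsilon/M$.

Next, let $j$ attain $\alpha_\epsilon$ and put $y=x_{a^*}-x_j$. Linear programming duality gives $\zeta\in\mathbb R^d$ with $|x_k^\top\zeta|\le1$ for all $k$ and $y^\top\zeta=\|z^{a^*j}\|_1$. With the vectors of Lemma 4(a), set $o'_m=o_m/(\sqrt{\vartheta(G)}\,o^\top o_m)$, which has norm at most one.

The Gram matrix $C$ of the vectors $(x_k^\top\zeta)o'_m$ lies in $\mathcal C_G$. Whenever $X^\top w=y$,

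$$w^\top Cw\ge\Big(\sum_{m,k}w_{m,k}(x_k^\top\zeta)\,o^\top o'_m\Big)^2=\frac{(y^\top\zeta)^2}{\vartheta(G)}.$$

Thus $\mathcal H\ge\alpha_\epsilon/\vartheta(G)$.

**Upper bound.** Fix $C\in\mathcal C_G$, and let $\bar C\succeq0$ be the average of its $M^2$ blocks. By Lemma 4(b), $\bar C_{kk}\le\vartheta(\bar G)/M$.

Give every agent the same distribution $\lambda$, put $\Lambda=\operatorname{diag}(\lambda)$, and use weights $w_m=z/M$. Then $X^\top w=X_0^\top z$ and

$$v_p(w)+w^\top Cw=z^\top(\Lambda^{-1}/M+\bar C)z.$$

By Lemma 3, we may replace the maximum over $j\ne a^*$ by an average under an arbitrary fixed distribution $\nu$, and choose $\lambda$ and the weights afterwards. Let $B$ have the columns $\sqrt{\nu_j}(x_{a^*}-x_j)/g_j$ for $\nu_j>0$, and fix $\rho'>\rho_\epsilon$. It suffices to find $\lambda$ and a matrix $W$ with

$$X_0^\top W=B,\qquad\operatorname{tr}(\Lambda^{-1}WW^\top)\le2\rho',\qquad WW^\top\preceq2\alpha_\epsilon\Lambda.\tag{8}$$

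Indeed, (8) bounds the average by

$$\operatorname{tr}\big((\Lambda^{-1}/M+\bar C)WW^\top\big)\le\frac{2\rho'}M+2\alpha_\epsilon\operatorname{tr}(\bar C\Lambda)\le\frac{2(\rho'+\vartheta(\bar G)\alpha_\epsilon)}M.$$

We build $W$ from two solutions of $X_0^\top W=B$.

1. Let $W_1$ consist of the least-squares weights for a nearly optimal distribution in $\rho_\epsilon$, with diagonal matrix $\Lambda_1$. Then $\Gamma=W_1^\top\Lambda_1^{-1}W_1$ has trace at most $\rho'$.
2. Let $W_2$ consist of $\ell_1$-minimal weights. The squared $\ell_1$ norms of its columns sum to at most $\alpha_\epsilon$. Since $zz^\top\preceq\|z\|_1\operatorname{diag}(|z|)$, we have $W_2W_2^\top\preceq\alpha_\epsilon\Lambda_2$ for a nonnegative diagonal matrix $\Lambda_2$ of trace one.

Let $P$ be the orthogonal projection onto the eigenvectors of $\Gamma$ with eigenvalue greater than $\alpha_\epsilon$. These are the directions in which least squares is exposed to common shocks, and we switch to $W_2$ on them:

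$$W=W_1(I-P)+W_2P,\qquad\Lambda=\tfrac12(\Lambda_1+\Lambda_2).$$

Then $X_0^\top W=B$. The cross terms in $WW^\top$ vanish, so $WW^\top=E_1+E_2$, where

$$E_1=W_1(I-P)W_1^\top\preceq\alpha_\epsilon\Lambda_1,\qquad E_2=W_2PW_2^\top\preceq\alpha_\epsilon\Lambda_2.$$

The bound on $E_1$ holds because $\Lambda_1^{-1/2}W_1(I-P)$ has squared operator norm at most $\alpha_\epsilon$. This proves the last condition in (8).

For the trace condition, $\Lambda^{-1}\preceq2\Lambda_1^{-1}$ gives $\operatorname{tr}(\Lambda^{-1}E_1)\le2\operatorname{tr}((I-P)\Gamma)$. Moreover, $E_2\preceq2\alpha_\epsilon\Lambda$ and $\operatorname{rank}E_2\le\operatorname{rank}P$, so

$$\operatorname{tr}(\Lambda^{-1}E_2)\le2\alpha_\epsilon\operatorname{rank}P\le2\operatorname{tr}(P\Gamma).$$

The two traces sum to at most $2\rho'$, which proves (8). Letting $\rho'\downarrow\rho_\epsilon$ gives the upper bound. The vertex-transitive case follows from Lemma 4(c). ∎
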